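# Instance-Optimal Online Grounding for Templated Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how large the instantiation of a probabilistic soft logic rule must be to support MAP inference with bounded regret. Omitting even one ground rule can make the regret ratio infinite, so we allow the instantiated model to have latent variables. For every acyclic rule, we maintain a hinge-loss model of near-linear size whose MAP states are $(1+\varepsilon)$-optimal under all evidence. Inserting or deleting an atom takes $O(\varepsilon^{-3}\log^3 N)$ edits, however many ground rules it affects. For every rule, we give an online grounding with constant regret ratio, and with ratio $1+\varepsilon$ if the rule is chordal. For rules with distinct predicates we prove that this grounding is optimal on every database: no convex model with bounded-arity potentials and a finite regret ratio is smaller by more than a polylogarithmic factor. The lower bound is unconditional. It follows that such a rule can be grounded with polylogarithmically many edits per update if and only if it is acyclic.

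## 1. Introduction

A templated graphical model is often far larger than the data that defines it. Consider the rule

$$\text{Member}(A,G)\wedge \text{Member}(B,G)\wedge \text{Active}(A)\rightarrow \text{Active}(B). \tag{1}$$

A group with $n$ members yields $n^2$ potentials, and one new member adds about $2n$ more. Longer rules give polynomials of higher degree. A system that performs collective inference on changing data pays this cost at every update.

Dickens et al. (2021) identified this cost as a central obstacle to online collective inference. Their context-aware grounding instantiates only the potentials that an update creates, and their approximate variant instantiates a subset of these. They bound the regret of the approximation by the gradient of the omitted potentials, which can be large, and they propose summarizing or forgetting parts of the model as future work. How small can the instantiated model be, and how little can it change per update, if the regret must stay bounded?

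We answer this question for the hinge-loss Markov random fields (HL-MRFs) defined by probabilistic soft logic (PSL) (Bach et al., 2017). The answer is a combinatorial parameter of the rule and the database, the *cover number*. It is attained by replacing ground rules with a network of latent variables, and no convex model with potentials of bounded arity can do substantially better.

Our contributions are the following: 1) we maintain a $(1+\varepsilon)$-approximation of any acyclic rule, such as (1), with polylogarithmically many edits per update (Theorem 1); 2) we extend this to an online grounding of any rule whose size follows the cover number (Theorem 2); 3) we prove a matching lower bound on every database (Theorem 3 and Corollary 1); and 4) we deduce that acyclicity is the exact boundary for polylogarithmic updates, and that approximation is necessary even for acyclic rules (Section 5).

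## 2. Online Grounding with Latent Variables

### 2.1. Templates and Surrogates

We treat one rule at a time. Write $x_+=\max(x,0)$, and write $t_B$ for the restriction of an assignment $t$ to a set $B$.

**Definition 1 (Template, Database).** A *template* consists of a set $V$ of $k$ logical variables, *scopes* $e_1,\dots,e_r\subseteq V$ whose union is $V$, an affine function $\ell(\xi)=c_0+\sum_{i=1}^r c_i\xi_i$, and an exponent $p\in\{1,2\}$. A *database* $D$ gives, for each $i$, a finite set $D_i$ of assignments of entities to $e_i$. The pairs $(i,a)$ with $a\in D_i$ are the *atoms*. There are $N\ge2$ of them, with values $z\in[0,1]^N$. The set of *groundings* and the *MAP objective* are

$$J=\{t: t_{e_i}\in D_i\text{ for all }i\},\qquad H(z)=\sum_{t\in J}\ell_t(z)_+^p,\qquad \ell_t(z)=c_0+\sum_i c_i z_{i,t_{e_i}},$$

where $t$ ranges over assignments to $V$.

The vector $z$ holds both observed and unobserved values, and the rule weight is absorbed in $\ell$. Note that $|J|\le N^r$. After complementing some atoms, a logical rule of unit weight has $\ell(\xi)=\sum_i\xi_i-(r-1)$.

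Definition 1 gives each position of the rule its own predicate. Our upper bounds extend to repeated predicates by identifying coordinates of $z$. Section 5.1 discusses lower bounds in that case.

**Definition 2 (Surrogate).** Fix $d\ge3$. A *surrogate* has real latent variables $u$ and convex potentials $\psi_j$ with values in $\mathbb R\cup\{+\infty\}$, each depending on at most $d$ coordinates of $(z,u)$. We require that

$$\tilde H(z)=\min_u\sum_j\psi_j(z,u)$$

exist and be finite for all $z\in[0,1]^N$. The *size* of the surrogate is $N$ plus the number of potentials. An *edit* adds or removes one atom or one potential.

A convex constraint is a potential with values $0$ and $+\infty$. We store a long linear constraint as a chain of partial sums, so that adding or removing a term takes $O(1)$ edits. Surrogates thus include all linear, second-order cone and exponential cone programs, with size proportional to the number of nonzero coefficients.

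A surrogate depends on which atoms exist, but not on their values. As with ordinary grounding, changing an observed value or observing an unknown requires no edit.

**Definition 3 (Regret Ratio).** A surrogate has *regret ratio* $\Lambda$ if the following holds for every proper, lower semicontinuous, convex $U:[0,1]^N\to[0,\infty]$. The function $\tilde H+U$ has a minimizer, and every minimizer $\tilde z$ satisfies

$$(H+U)(\tilde z)\le\Lambda\min_z(H+U)(z).$$

Here $U$ stands for the rest of the model: other rules, priors, and constraints that clamp the evidence. Suppose $\tilde H$ is lower semicontinuous and $aH\le\tilde H\le bH$ with $0<a\le1\le b$. Then the regret ratio is $b/a$, because $a(H+U)\le\tilde H+U\le b(H+U)$. These inequalities add over rules, so all rules of a program can be replaced at once.

Selecting potentials cannot give such a guarantee, even with reweighting. Suppose a grounding $t$ of a logical rule is omitted. Set the atoms of $t$ to $1$ and all others to $0$. Only $t$ is violated, so this state minimizes the reduced objective. It has $H=1$, whereas $\min H=0$.

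### 2.2. The Cover Number

A *tree decomposition* of a template is a tree whose nodes carry *bags* $B\subseteq V$, such that each scope lies in a bag and the bags containing any given variable form a subtree. The *primal graph* joins two variables if they share a scope. We use two standard facts (Gavril, 1974).

- Pairwise intersecting subtrees of a tree have a common node. In particular, every clique of the primal graph lies in a bag.
- A chordal graph, meaning one with no induced cycle of length at least four, has a tree decomposition whose bags are its maximal cliques. This is called a *clique tree*.

A template is *chordal* if its primal graph is. It is *acyclic* if, in addition, every clique lies in a scope. Equivalently, it has a *join tree*, a tree decomposition whose bags are $e_1,\dots,e_r$ (Beeri et al., 1983). Every template with at most three logical variables is chordal.

**Definition 4 (Cover Number).** A set $R$ of partial assignments *covers* a grounding $t$ if some tree decomposition has $t_B\in R$ for all of its bags $B$. The *cover number* $\tau(D)$ is the least size of a set that covers every grounding.

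Different groundings may use different decompositions. Always $\tau(D)\le|J|$, and $\tau(D)\le N$ for acyclic templates.

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the template and on $d$. The algorithms are given $\varepsilon\in(0,1]$ and an upper bound $\bar N$ on the number of atoms.

## 3. Model Instantiation

We represent the multiset $\{\ell_t(z):t\in J\}$ by a few latent variables. Linear constraints force these variables to dominate its upper tail, and MAP inference itself finds the best such summary.

### 3.1. Convex Sketches

For finite multisets of reals, let $X\uplus Y$ be the union and $X\oplus Y$ the multiset of all pairwise sums. Define

$$S_X(\theta)=\sum_{x\in X}(x-\theta)_+,$$

and write $X\preceq_\lambda Y$ if $S_X(\theta)\le\lambda S_Y(\theta)$ for all $\theta\in\mathbb R$. If $X\preceq_\lambda Y$ and $X'\preceq_{\lambda'}Y'$, then

$$X\uplus X'\preceq_{\max(\lambda,\lambda')}Y\uplus Y',\qquad X\oplus X'\preceq_{\lambda\lambda'}Y\oplus Y'. \tag{2}$$

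The first relation is immediate. The second follows by applying $S_{X\oplus X'}(\theta)=\sum_{x\in X}S_{X'}(\theta-x)$ once to each argument.

Let $T_Y(m)$ be the sum of the $m$ largest entries of $Y$. For $1\le m\le|Y|$,

$$T_Y(m)=\min_\theta\,\big(m\theta+S_Y(\theta)\big), \tag{3}$$

and the minimum is attained at the $m$-th largest entry.

Fix $\eta\in(0,1]$ and $M\ge2$. Put $W_0=0$, $W_1=1$, $W_{j+1}=\lceil(1+\eta)W_j\rceil$ for $j\ge1$, and $w_j=W_j-W_{j-1}$. Let $L=O(\eta^{-1}\log M)$ be the first index with $W_L\ge M$.

**Definition 5 (Sketch).** Let $|Y|\ge W_L$, and let $Q$ consist of numbers $q_1,\dots,q_L$ with multiplicities $w_1,\dots,w_L$. Then $Q$ is a *sketch* of $Y$ if

$$T_Y(W_j)\le\sum_{l\le j}w_lq_l\qquad(j=1,\dots,L).$$

Suppose $Y$ is given as a list of entries $y$ with fixed multiplicities $m_y$. By (3), $Q$ is a sketch of $Y$ exactly when there are $\theta_j$ and $s_{j,y}$ with

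$$s_{j,y}\ge0,\qquad s_{j,y}\ge y-\theta_j,\qquad W_j\theta_j+\sum_y m_ys_{j,y}\le\sum_{l\le j}w_lq_l. \tag{4}$$

These constraints are jointly linear in all variables, including the entries of $Y$.

**Lemma 1.** *Let $|Y|\ge W_L$.*

*(a) $Y$ has a sketch $Q$ with $Q\preceq_1Y$ whose entries are averages of entries of $Y$.*

*(b) If $Q$ is any sketch of $Y$, $|X|\le M$, and $X\preceq_\lambda Y$ with $\lambda\ge1$, then $X\preceq_{(1+\eta)\lambda}Q$.*

*Proof.* (a) Sort $Y$ in decreasing order, and let $q_j$ be the average of the entries in positions $W_{j-1}+1,\dots,W_j$. The sketch inequalities hold with equality. Jensen's inequality gives $S_Q\le S_Y$.

(b) Fix $\theta$. For every $j$,

$$T_Y(W_j)-W_j\theta\le\sum_{l\le j}w_l(q_l-\theta)\le S_Q(\theta). \tag{5}$$

Let $m$ be the number of entries of $Y$ greater than $\theta$. If $m=0$, then $S_X(\theta)=0$.

If $1\le m<W_L$, choose $j$ with $W_j\le m<W_{j+1}$. Then $m\le(1+\eta)W_j$. The top $m$ entries have average at most that of the top $W_j$ entries, so

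$$S_Y(\theta)=T_Y(m)-m\theta\le\frac m{W_j}\big(T_Y(W_j)-W_j\theta\big)\le(1+\eta)S_Q(\theta).$$

The claim follows from $S_X\le\lambda S_Y$.

If $m\ge W_L$, let $\theta'>\theta$ be the $W_L$-th largest entry of $Y$. By $|X|\le W_L$, (3) and (5),

$$S_X(\theta)\le S_X(\theta')+W_L(\theta'-\theta)\le\lambda\big(S_Y(\theta')+W_L\theta'-W_L\theta\big)\le\lambda S_Q(\theta).\qquad\square$$

### 3.2. Acyclic Templates

**Theorem 1.** *For every acyclic template, a deterministic algorithm maintains an HL-MRF surrogate of size $O(N\varepsilon^{-3}\log^3\bar N)$ with*

$$H(z)/(1+\varepsilon)\le\tilde H(z)\le H(z)\qquad\text{for all }z\in[0,1]^N.$$

*Its regret ratio is $1+\varepsilon$. Each insertion or deletion of an atom takes $O(\varepsilon^{-3}\log^3\bar N)$ edits and operations in the worst case.*

*Proof.* **The circuit.** Root a join tree. Let $\sigma_i$ be the intersection of $e_i$ with the scope of its parent, with $\sigma_i=\emptyset$ at the root. Put $v_{i,a}=c_iz_{i,a}$, adding $c_0$ when $i$ is the root. For an assignment $b$ to $\sigma_i$, define

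$$X_{i,b}=\biguplus_{a\in D_i:\;a_{\sigma_i}=b}\Big(\{v_{i,a}\}\oplus\bigoplus_{j\text{ child of }i}X_{j,a_{\sigma_j}}\Big).$$

In a join tree, a choice of one atom per node that agrees along tree edges is the same as a grounding. The multiset at the root is therefore $X=\{\ell_t(z):t\in J\}$.

View this recursion as a circuit. Each atom has one input gate and fewer than $r$ binary $\oplus$-gates. There is a $\uplus$-gate, of arbitrary fan-in, for the root and for each $(i,b)$ such that $b$ is the restriction of an atom of $i$ or of its parent. An update changes $O(1)$ gates and wires, which can be located with dictionaries and reference counts. The multiset $X_g$ at any gate $g$ has at most $M=\bar N^r$ entries.

**The surrogate.** Take $\eta=\varepsilon/(6r)$ and $\beta=\sum_{i=0}^r|c_i|$. Let $\Pi$ consist of $W_L$ copies of $-\beta$. Each gate $g$ receives $L$ latent variables, which form a multiset $Q_g$. Using (4), constrain $Q_g$ to be a sketch of

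- $\{v_{i,a}\}\uplus\Pi$, if $g$ is the input gate of $(i,a)$;
- $\Pi\uplus\biguplus_{g'}Q_{g'}$, if $g$ is a $\uplus$-gate with inputs $g'$;
- $Q_{g'}\oplus Q_{g''}$, if $g$ is a $\oplus$-gate with inputs $g',g''$.

The objective is $\sum_jw_j(q_j)_+^p$, where $Q=(q_j)$ is the multiset at the root.

A $\oplus$-gate uses $O(L^3)$ potentials. Every other gate, and every wire into a $\uplus$-gate, uses $O(L^2)$. Because of the padding $\Pi$, no coefficient depends on the cardinalities $|X_g|$. An update therefore touches only the potentials of the gates and wires that it changes. This proves the bounds on size and update cost.

**Lower estimate.** Take any feasible latent values. By (2), Lemma 1(b) and induction, $X_g\preceq_{(1+\eta)^{n_g}}Q_g$. Here $n_g$ is $1$ at a gate without inputs, one more than the maximum over the inputs at a $\uplus$-gate, and one more than their sum at a $\oplus$-gate. Each node of the join tree contributes at most three to the exponent at the root. Hence

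$$S_X\le(1+\eta)^{3r}S_Q\le(1+\varepsilon)S_Q.$$

**Upper estimate.** Choose every sketch by Lemma 1(a), from the inputs upward. By (2), $Q\preceq_1\hat X$, where $\hat X$ is the output of the circuit with the same padding and no sketching. The multiset $\hat X$ consists of $X$ and some additional entries. Each additional entry is a sum of at least one copy of $-\beta$ and at most one $v_{i,a}$ for each $i$, so it is nonpositive. Thus $S_Q(\theta)\le S_X(\theta)$ for all $\theta\ge0$.

For any multiset $Y$ we have $\sum_{y\in Y}y_+=S_Y(0)$ and $\sum_{y\in Y}y_+^2=2\int_0^\infty S_Y(\theta)\,d\theta$. The two estimates therefore give the stated inequalities for both values of $p$.

Finally, the latent values used in the upper estimate are bounded in terms of $\bar N$, $\varepsilon$ and the template. We may confine them to a box and rescale it to $[0,1]$. The surrogate is then an HL-MRF with linear constraints. By compactness, the minimum defining $\tilde H$ is attained and $\tilde H$ is lower semicontinuous. $\square$

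### 3.3. General Templates

For a cyclic template, we instantiate a grounding only when the existing context does not already cover it.

**Theorem 2.** *For every template there is a constant $C$, equal to $1$ if the template is chordal, and a deterministic algorithm that maintains an HL-MRF surrogate with*

$$H/(1+\varepsilon)\le\tilde H\le CH$$

*under insertions and deletions. Its regret ratio is $(1+\varepsilon)C$. At every time its size is*

$$O\big((N+\tau(D))\,\varepsilon^{-3}\log^3\bar N\big),$$

*where $D$ is the current database. If $D$ was built by insertions alone, the same expression bounds the total number of edits made so far.*

*Proof.* Keep a list of groundings, called *witnesses*, and let $R$ be the set of all their restrictions. After an update, remove the witnesses that are no longer groundings. Then, while some grounding is not covered by $R$, append it to the list.

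No witness is covered by the restrictions of the witnesses before it, and removals preserve this property. Let $R^*$ be an optimal cover of the current database. Each witness is covered by $R^*$, so one of its restrictions lies in $R^*$ and is not a restriction of an earlier witness. These elements of $R^*$ are distinct. Hence there are at most $\tau(D)$ witnesses, and $|R|\le2^k\tau(D)$.

Fix one tree decomposition for each set of bags that can occur, and let $C$ be their number. For each such decomposition $\mathcal T$, extend the template by one new position per bag $B$. This position has scope $B$ and coefficient $0$, and its atoms are the members of $R$ with domain $B$. The extended template is acyclic, since each original scope can be attached to a bag containing it. Its groundings are the $t\in J$ with $t_B\in R$ for all bags of $\mathcal T$. It has $O(N+\tau(D))=O(\bar N^r)$ atoms.

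Maintain the surrogate of Theorem 1 for each extended template, and add them. Each $t\in J$ is counted at least once and at most $C$ times, which gives the inequalities and the size bound. Under insertions alone, $R$ only grows, which gives the bound on edits.

If the template is chordal, use only a clique tree. Every clique lies in a bag of every tree decomposition, and $R$ is closed under restriction. So the clique tree covers every grounding, and each is counted once. $\square$

Theorem 2 bounds the model and its changes. Finding the uncovered groundings may still require enumerating groundings, although they need not be stored.

## 4. Lower Bounds on Size and Regret

We now show that the cover number is a lower bound for every surrogate. We need one assumption, which holds for every logical rule with at least two literals.

**Assumption 1.** *The coefficients $c_1,\dots,c_r$ are nonzero, and $\ell(\xi)=0$ for some $\xi\in(0,1)^r$.*

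The proof has three steps. A small surrogate yields a short decomposition of every nonnegative function on $J$ that is additive over atoms. Next, each way in which a grounding can be uncovered yields a finite obstruction to such decompositions. Finally, we extract a small set of partial assignments from the surrogate, and use random copies of the obstructions to show that this set covers most groundings.

### 4.1. From Regret to Factorizations

For $f\in[-1,1]^N$ and $t\in J$, let $F_f(t)=\sum_if_{i,t_{e_i}}$. Let $\mathcal F$ be the polytope of those $f\in[-1,1]^N$ with $F_f\ge0$ on $J$.

**Definition 6 (Tester).** A *tester* for $D$ is a surrogate $G$, defined on the cube $[-1,1]^N$, together with a threshold $g$, such that

$$f\in\mathcal F\ \Longrightarrow\ G(f)\le g\ \Longrightarrow\ F_f(t)\ge-\tfrac12\text{ for all }t\in J.$$

**Lemma 2.** *Under Assumption 1, a surrogate with a finite regret ratio yields a tester of the same size.*

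*Proof.* We have $\min H=0$. Taking $U=0$ shows that $\tilde H$ has minimizers and that $H$ vanishes on all of them.

Conversely, let $H(z^0)=0$ and take $U=\lambda\|z-z^0\|_2^2$ with $\lambda>0$. Then $\min(H+U)=0$, so the minimizer of $\tilde H+U$ must be $z^0$. Letting $\lambda\to0$ shows that $z^0$ minimizes $\tilde H$. Thus the minimizers of $\tilde H$ are exactly the zeros of $H$.

Substitute $z_{i,a}=\xi_i-\delta f_{i,a}/c_i$, with $\delta>0$ small enough that $z\in[0,1]^N$. Then $\ell_t(z)=-\delta F_f(t)$. So $G(f)=\tilde H(z)$ and $g=\min\tilde H$ form a tester. $\square$

The same substitution gives a tester whenever $|\tilde H-H|\le\frac12(\delta/2)^p$. Our lower bound therefore also applies to surrogates with a small constant additive error.

**Lemma 3.** *Suppose $D$ has a tester of size $s$. Then there are subspaces $E_0,\dots,E_s\subseteq\mathbb R^J$, each of dimension at most $d+2$, such that every $f\in\mathcal F$ satisfies*

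$$F_f+\tfrac12=\sum_{j=0}^sq_j\qquad\text{for some nonnegative }q_j\in E_j.$$

*Proof.* Add the $N$ constraints $|f_{i,a}|\le1$ as potentials, so that the potentials are $\psi_1,\dots,\psi_s$. For each vertex $f$ of $\mathcal F$, choose an optimal $u$, put $h_j=\psi_j(f,u)$, and record the point $\omega=(f,u,h)$.

Let $\omega_{(j)}$ consist of $h_j$ and the at most $d$ arguments of $\psi_j$. Let $P_j$ be the convex hull of the vectors $\omega_{(j)}$ over all recorded points. It is a polytope contained in the epigraph of $\psi_j$. Consider the polyhedron

$$\mathcal P=\Big\{\omega:\ \omega_{(j)}\in P_j\text{ for all }j,\ \ \sum_jh_j\le g\Big\}.$$

It contains the recorded points, so every $f\in\mathcal F$ extends to a point of $\mathcal P$. Every point of $\mathcal P$ has $f\in[-1,1]^N$ and $G(f)\le g$. Hence $F_f(t)+\frac12\ge0$ on $\mathcal P$ for each $t\in J$.

The affine Farkas lemma now gives an identity in $\omega$,

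$$F_f(t)+\tfrac12=\alpha_t+\alpha'_t\Big(g-\sum_jh_j\Big)+\sum_{j=1}^sA_{j,t}(\omega_{(j)}),$$

where $\alpha_t,\alpha'_t\ge0$ and each $A_{j,t}$ is affine and nonnegative on $P_j$. Let $E_0$ be the span of $\alpha$ and $\alpha'$. Let $E_j$ be the span of the at most $d+2$ coefficients of $A_{j,t}$, viewed as functions of $t$. Evaluating the identity at a point of $\mathcal P$ that extends $f$ gives the decomposition. $\square$

### 4.2. Local Obstructions

Call a family $\mathcal B$ of subsets of $V$ *deficient* if it is closed under subsets, contains every scope, and does not contain all the bags of any tree decomposition.

Given finite alphabets $\Sigma_v$, write $\Sigma_B=\prod_{v\in B}\Sigma_v$. Distributions $\mu_B$ on $\Sigma_B$, for $B\in\mathcal B$, are *consistent* if $\mu_A$ is the marginal of $\mu_B$ whenever $A\subseteq B$. Call $x\in\Sigma_V$ *live* if $\mu_{e_i}(x_{e_i})>0$ for all $i$.

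**Lemma 4.** *Every deficient family has consistent distributions, on finite alphabets, with no live point.*

*Proof.* Given consistent distributions and a live point $x$, define

$$\mathcal B_x=\{B\in\mathcal B:\mu_B(x_B)>0\}.$$

This family is closed under subsets and contains every scope. Let $\Gamma_x$ be the graph on $V$ whose edges are the two-element members of $\mathcal B_x$. We describe a refinement after which the graph of each live point has fewer edges than the graph of some earlier live point. Starting from one-letter alphabets, $\binom k2+1$ refinements then leave no live point.

Let $x$ be live. If $\Gamma_x$ were chordal and all its cliques belonged to $\mathcal B_x$, its clique tree would be a tree decomposition of the template with all bags in $\mathcal B$. So there is a set $C_x\subseteq V$ of one of the two kinds below. In each case we define a distribution $\nu_{x,A}$ on labelings of $A$, for every $A\in\mathcal B_x$ with $A\subseteq C_x$.

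- *$C_x$ is an induced cycle of $\Gamma_x$ of length at least four.* Then $A$ is empty, a vertex or an edge. Mark one edge of the cycle. Give a vertex a uniform bit. Give the ends of an edge uniform bits, conditioned to differ if the edge is marked and to agree otherwise.
- *$C_x$ is a clique of $\Gamma_x$ that is not in $\mathcal B_x$.* Then $|C_x|\ge3$ and $A\ne C_x$. Label $A$ by a uniformly random injection into $\{1,\dots,|C_x|-1\}$.

In both cases the distributions $\nu_{x,A}$ are consistent. Moreover, no labeling of $C_x$ has positive probability on every edge of $\Gamma_x$ inside $C_x$. This follows from parity in the first case and from the pigeonhole principle in the second.

A letter of the refined alphabet $\Sigma'_v$ is a letter of $\Sigma_v$ together with one label, possibly blank, for each live $x$. To sample from $\mu'_B$, first draw $a\sim\mu_B$. Then, independently for each live $x$, put

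$$A=\{v\in B\cap C_x:a_v=x_v\}.$$

This set is in $\mathcal B_x$, because $\mu_A(x_A)=\mu_A(a_A)>0$. Draw the $x$-labels on $A$ from $\nu_{x,A}$, and leave the other $x$-labels blank. Restricting this procedure to a subset of $B$ gives the procedure for that subset, so the $\mu'_B$ are consistent.

Let $x'$ be live for $\mu'$, and obtain $x$ by erasing its labels. Then $x$ is live and $\Gamma_{x'}\subseteq\Gamma_x$. If an edge $e\subseteq C_x$ of $\Gamma_x$ remains in $\Gamma_{x'}$, then the $x$-labels of $x'$ on $e$ have positive probability under $\nu_{x,e}$. This cannot hold for all such edges. So $\Gamma_{x'}$ has fewer edges than $\Gamma_x$. $\square$

**Lemma 5.** *For every deficient $\mathcal B$ there are finite alphabets, functions $\phi_i:\Sigma_{e_i}\to[-1,1]$, and a function $\Psi:\Sigma_V\to\mathbb R$ with the following properties. The sum $\Phi(x)=\sum_i\phi_i(x_{e_i})$ is nonnegative, and for uniform $x\in\Sigma_V$,*

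$$\mathbb E[\Psi\mid x_B]\ge0\quad(B\in\mathcal B),\qquad\mathbb E\big[\Psi\cdot(\Phi+\tfrac12)\big]=-\tfrac12.$$

*Proof.* Take the distributions of Lemma 4, and set $\phi_i=\mathbf 1[\mu_{e_i}(x_{e_i})=0]-1/r$. No point is live, so $\Phi\ge0$.

Let $\rho_A$ be the density of $\mu_A$ with respect to the uniform distribution on $\Sigma_A$. Define

$$\Psi=\sum_{B\in\mathcal B}\Psi_B,\qquad\Psi_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\rho_A.$$

By consistency, averaging over a coordinate $v$ sends $\rho_A$ to $\rho_{A\setminus\{v\}}$. It therefore sends $\Psi_B$ to zero when $v\in B$. For $B\in\mathcal B$, Möbius inversion gives

$$\mathbb E[\Psi\mid x_B]=\sum_{B'\subseteq B}\Psi_{B'}=\rho_B\ge0.$$

In particular $\mathbb E\Psi=1$, and $\mathbb E[\Psi\phi_i]=\mathbb E_{\mu_{e_i}}\phi_i=-1/r$. $\square$

### 4.3. Extracting a Cover

**Lemma 6.** *Let $q$ be a probability distribution on a set of groundings, and let $\eta\in(0,1)$ and $K\ge1$. There are at most $K^k/\eta$ disjoint sets, called pieces, of total mass at least $1-\eta$, with the following property. Each piece $A$ has a kernel, an assignment $a$ to some $B\subseteq V$, such that $t_B=a$ for all $t\in A$, and*

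$$q\{t\in A:t_v=c\}\le q(A)/K\qquad\text{for every }v\notin B\text{ and every entity }c.$$

*Proof.* Let $Y$ be the set of groundings not yet placed in a piece. While $q(Y)>\eta$, choose $(B,a)$ with $|B|$ as large as possible such that $A=\{t\in Y:t_B=a\}$ has mass at least $K^{-|B|}q(Y)$. The empty assignment qualifies, so a choice exists. Make $A$ a piece. Maximality gives the displayed inequality, and $q(A)\ge\eta K^{-k}$ bounds the number of pieces. $\square$

We will use the inequality of McDiarmid (1989). If $Z$ is a function of independent variables, and changing the $i$-th variable changes $Z$ by at most $b_i$, then $\Pr[Z\le\mathbb EZ-x]\le\exp(-2x^2/\sum_ib_i^2)$ for $x>0$.

**Theorem 3.** *If $D$ has a tester of size $s$, then $\tau(D)=O(s\log^{k+1}s)$. Consequently, under Assumption 1 and for every database $D$, every surrogate with a finite regret ratio has size*

$$\Omega\left(\frac{N+\tau(D)}{\log^{k+1}N}\right).$$

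*Proof.* We show that for every nonempty $J'\subseteq J$, some set of $O(s\log^ks)$ partial assignments covers at least half of $J'$. Since $|J|\le N^r\le s^r$, applying this $O(\log s)$ times to the uncovered groundings proves the first claim. The second follows from Lemma 2, because $s\ge N$, and either $s\ge N^r\ge\tau(D)$ or $\log s\le r\log N$.

For each deficient family, fix the objects of Lemma 5. Let $\gamma\ge1$ bound $\|\Psi\|_\infty$ for all of them. Set

$$\eta=\frac{2^{-2^k}}{16\gamma(r+1)},\qquad K=K_0\log s,$$

where $K_0$ is a large constant chosen below.

**The cover.** Restrict the subspaces $E_j$ of Lemma 3 to $J'$. Among the probability distributions on $J'$ that lie in $E_j$, choose a maximal set with pairwise $\ell_1$ distances greater than $\eta$. It is an $\eta$-net for these distributions, and a volume comparison shows that it has at most $(3/\eta)^{d+2}$ points.

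Apply Lemma 6 to every net point. The total number of pieces is

$$n\le(s+1)(3/\eta)^{d+2}K^k/\eta.$$

Let $R$ consist of all restrictions of all kernels and of all atoms. Then $|R|\le2^k(n+N)=O(s\log^ks)$.

The *type* of $t\in J'$ is the family $\{B:t_B\in R\}$. A grounding is uncovered exactly when its type is deficient. Fix a deficient family $\mathcal B$, with its functions $\phi_i,\Phi,\Psi$, and let $I\subseteq J'$ be the set of groundings of type $\mathcal B$. There are at most $2^{2^k}$ types, so it suffices to prove

$$|I|\le8\gamma\eta(r+1)|J'|. \tag{6}$$

**A random obstruction.** For each variable $v$ and entity $c$, draw an independent uniform letter $\pi_v(c)\in\Sigma_v$. Write $\pi(t)=(\pi_v(t_v))_v$, and likewise for partial assignments. For $t\in J'$ and $q\in\mathbb R^{J'}$, define

$$F^\pi(t)=\Phi(\pi(t))+\tfrac12,\qquad Z_\pi(q)=\sum_{t\in I}q(t)\Psi(\pi(t)).$$

We have $|Z_\pi(q)|\le\gamma\|q\|_1$ and $\|F^\pi\|_1\le(r+1)|J'|$. The vector $f_{i,a}=\phi_i(\pi(a))$ lies in $\mathcal F$, so Lemma 3 applies to $F^\pi$. Each $\pi(t)$ is uniform on $\Sigma_V$, so Lemma 5 gives

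$$\mathbb E\,Z_\pi(F^\pi)=-|I|/2. \tag{7}$$

**Concentration on the pieces.** Call $\pi$ *good* if $Z_\pi(q\mathbf 1_A)\ge-\eta\,q(A)$ for every net point $q$ and each of its pieces $A$.

This inequality is trivial if $A\cap I=\emptyset$. Otherwise the kernel of $A$ is a restriction $t_B\in R$ of some $t\in I$, so $B\in\mathcal B$. Condition on the letters assigned to the kernel. For each $t\in A$, the coordinates of $\pi(t)$ outside $B$ remain independent and uniform. By Lemma 5, the conditional mean of $Z_\pi(q\mathbf 1_A)$ is nonnegative.

After this conditioning, only the letters $\pi_v(c)$ with $v\notin B$ affect $Z_\pi(q\mathbf 1_A)$. Changing one of them changes it by at most $b_{v,c}=2\gamma\,q\{t\in A:t_v=c\}$. Lemma 6 gives

$$\sum_{v\notin B}\sum_cb_{v,c}^2\le4\gamma^2k\,q(A)^2/K.$$

By McDiarmid's inequality, the condition for $A$ fails with probability at most $\exp(-\eta^2K/(2k\gamma^2))$. For a sufficiently large constant $K_0$, a union bound over the $n$ pieces shows that $\pi$ is good with probability at least $1-\eta$.

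**Conclusion.** Let $\pi$ be good. The pieces of a net point $q$ miss mass at most $\eta$, so $Z_\pi(q)\ge-\eta-\gamma\eta$. By the net property and scaling, every nonnegative $q\in E_j$ satisfies $Z_\pi(q)\ge-3\gamma\eta\|q\|_1$.

Write $F^\pi=\sum_jq_j$ as in Lemma 3. The $q_j$ are nonnegative, so their $\ell_1$ norms add. Therefore

$$Z_\pi(F^\pi)\ge-3\gamma\eta\|F^\pi\|_1\ge-3\gamma\eta(r+1)|J'|.$$

If $\pi$ is not good, we still have $Z_\pi(F^\pi)\ge-\gamma(r+1)|J'|$. Hence $\mathbb E\,Z_\pi(F^\pi)\ge-4\gamma\eta(r+1)|J'|$. Together with (7), this proves (6). $\square$

Theorems 2 and 3 together give our main result.

**Corollary 1 (Instance Optimality).** *Suppose Assumption 1 holds. Let $\mathrm{OPT}(D)$ be the least size of a surrogate for $D$ with any finite regret ratio. At every time, the online surrogate of Theorem 2 has size*

$$O(\varepsilon^{-3}\log^{k+4}\bar N)\cdot\mathrm{OPT}(D).$$

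*Under insertions alone, its total number of edits obeys the same bound.*

The competitor may know the database in advance, use unlimited computation, and have an arbitrarily large regret ratio.

## 5. Probabilistic Soft Logic

### 5.1. Which Rules Admit Fast Updates

**Corollary 2 (Dichotomy).** *Suppose Assumption 1 holds. If the template is acyclic, regret ratio $1+\varepsilon$ can be maintained with $O(\varepsilon^{-3}\log^3\bar N)$ edits per update. Otherwise, there are arbitrarily long sequences of $N$ insertions on which maintaining any finite regret ratio takes $\Omega(N^{1/(k-1)}/\log^{k+1}N)$ edits per insertion on average.*

*Proof.* The first part is Theorem 1. Suppose the template is not acyclic. Then there are disjoint sets $C_1,\dots,C_h\subseteq V$, with $3\le h\le k$, that are connected and pairwise adjacent in the primal graph, and such that no scope meets all of them. If some clique lies in no scope, take its singletons. Otherwise there is an induced cycle $v_1,\dots,v_l$ with $l\ge4$, and we take $\{v_1\}$, $\{v_2\}$ and $\{v_3,\dots,v_l\}$.

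For $a\in\{1,\dots,n\}^h$, let $t^a$ assign $a_j$ to each variable in $C_j$, and $1$ to all remaining variables. Let $D_i$ consist of the restrictions $t^a_{e_i}$. Then $n\le N\le rn^{h-1}$.

In any tree decomposition, the bags meeting $C_j$ form a subtree, and these $h$ subtrees intersect pairwise. So some bag $B$ meets every $C_j$, and $t^a_B$ determines $a$. It follows that $\tau(D)\ge n^h=\Omega(N^{k/(k-1)})$. Insert the atoms of $D$ one at a time and apply Theorem 3 to the final surrogate. $\square$

For a rule with scopes $\{A,B\}$, $\{B,C\}$ and $\{A,C\}$, every tree decomposition has the bag $V$, so $\tau(D)=|J|$. Full grounding of such a rule is optimal to within a factor $O(\log^4N)$ on every database.

Corollary 2 also holds for many rules with repeated predicates. Call a rule *rigid* if its atoms are distinct and the identity is the only map $V\to V$ that sends every atom of the rule to an atom of the rule. Given a database as in Definition 1, tag each entity with the logical variable to which it is assigned, and merge the sets $D_i$ that share a predicate. The tags of any grounding define a map of the kind just described, which must be the identity. The merged database therefore has the same MAP objective, and the lower bound carries over.

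For example, the transitivity rule $\text{Knows}(A,B)\wedge\text{Knows}(B,C)\to\text{Knows}(A,C)$ is rigid. It requires size $\Omega(N^{3/2}/\log^4N)$ in the worst case.

### 5.2. The Cost of High Accuracy

Theorem 1 cannot be made exact, and its dependence on $1/\varepsilon$ cannot be made polylogarithmic.

**Theorem 4.** *Consider the acyclic rule $P(A)\wedge Q(B)\to R(C)$ with $p=1$ and $n^2$ atoms per predicate, so that $N=3n^2$. Every surrogate with $|\tilde H-H|\le N^{-5}H$ has size $\Omega(N^{3/2}/\log^4N)$.*

*Proof.* After complementing the third predicate, $\ell(\xi)=\xi_1+\xi_2+\xi_3-2$. Index the atoms of the three predicates by pairs $(a,b)$, $(b',c)$ and $(c',a')$ from $\{0,\dots,n-1\}^2$. Give them the integer offsets $b+n^2a$, $\;nc-b'$ and $-nc'-n^2a'$, respectively.

Put $\delta=1/(10n^3)$. For $f\in[-1,1]^N$, give an atom with offset $o$ the value $\frac23+\delta o-\frac\delta4f_{\text{atom}}$, which lies in $[0,1]$. Then

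$$\ell_t=\delta\big(\Delta_t-F_f(t)/4\big),\qquad\Delta_t=(b-b')+n(c-c')+n^2(a-a').$$

We have $\Delta_t=0$ exactly when $a=a'$, $b=b'$ and $c=c'$. These groundings are the $n^3$ triangles of the complete tripartite database $D^\triangle$, which has the same atoms. For every other grounding, $|F_f(t)|\le3$ implies that $\ell_t$ has the sign of $\Delta_t$. So there is an affine function $A$ with

$$H=A(f)+\frac\delta4\sum_{t:\,\Delta_t=0}(-F_f(t))_+.$$

Since $H\le n^6$, we have $|\tilde H-H|\le\delta/16$. Therefore $G=\tilde H-A$, with threshold $\delta/16$, is a tester for $D^\triangle$. Subtracting $A$ adds only $O(N)$ unary potentials. As $\tau(D^\triangle)=n^3$, Theorem 3 gives the bound. $\square$

## 6. Related Work

Pujara et al. (2015) study budgeted online inference on a fixed graph, and Dickens et al. (2021) extend online inference to changing structure. Other approaches to large HL-MRFs exploit symmetry (Srinivasan et al., 2019) or stream the potentials from disk (Srinivasan et al., 2020). Our construction needs no symmetry, smoothness or strong convexity. To our knowledge it is the first to give a multiplicative regret guarantee for all acyclic rules at near-linear size.

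The closest precursor of Theorem 1 is the work of Abo Khamis et al. (2020). They propagate multiset sketches with geometrically growing buckets along a join tree, in order to approximate aggregates under one additive inequality. Their algorithm evaluates an aggregate at given numerical values. We use the same bucket sizes, and turn the computation into a single convex model that is valid for all values and changes locally under updates. The circuit is a factorized representation (Olteanu & Závodný, 2015), and identity (3) is the standard formulation of conditional value-at-risk (Rockafellar & Uryasev, 2000). Auxiliary variables have also been used to compress linear programs over query answers (Capelli et al., 2022) and to sparsify hypergraph cuts (Veldt et al., 2023).

Covers by several tree decompositions underlie query evaluation in submodular-width time (Abo Khamis et al., 2017). Up to constant factors, $\tau(D)$ is the least size of a relaxed encoding in the sense of Bringmann & Gorbachev (2026). Lower bounds are known for semiring circuits (Fan et al., 2024) and for factorized representations (Berkholz & Vinall-Smeeth, 2025). These models do not capture convex programs, which may subtract and may optimize over latent variables. For extended formulations, Aboulker et al. (2018) and Faenza et al. (2018) relate size to treewidth on particular families of instances. Theorem 3 applies to each individual database and to arbitrary convex potentials of bounded arity.

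The proof of Theorem 3 draws on several earlier ideas. Lemma 3 adapts the factorization theorem of Yannakakis (1991), and products of small cones were studied by Fawzi & Parrilo (2013). Planting a small hard instance at random and approximating the factors by juntas follows Chan et al. (2016) and Göös et al. (2016). Lemma 4 strengthens the obstruction in the theorem of Vorob'ev (1962), and is a probabilistic counterpart of the results on tree projections of Greco & Scarcello (2012). Its two labelings adapt devices from finite model theory for removing cliques (Hodkinson & Otto, 2003) and unwinding induced cycles (Hubička et al., 2022).

## 7. Conclusions and Future Work

The size needed to ground a PSL rule with bounded regret is $N+\tau(D)$, up to polylogarithmic factors, and an online algorithm attains it on every database. Acyclic rules can be maintained with regret ratio $1+\varepsilon$ and polylogarithmic work per update. Cyclic rules with distinct predicates require polynomially many edits per update in the worst case, for any finite ratio.

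Several questions remain. For non-chordal templates our optimal-size surrogate has a constant regret ratio, because decompositions may overlap, and we do not know whether $1+\varepsilon$ is possible at the same size. The lower bound concerns surrogates that are valid for all atom values. It does not address methods that reground when the evidence changes, predicates known to be Boolean, or non-rigid rules with repeated predicates. Finally, our results concern instantiation, and we have not measured how quickly existing solvers optimize the resulting models.
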